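# Optimal Regret for Worst-Path Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in episodic tabular Markov decision processes under the *worst-path* criterion, which values a policy by the smallest return it can produce. Let $\theta$ be the largest number such that every possible transition is taken with probability at least $\theta$ by some policy. If $\theta$ is known, the optimal regret is linear in $1/\theta$ up to a logarithm. If it is unknown, the existing optimistic algorithm can incur regret of order $\theta^{-H}$, where $H$ is the horizon. We show that the optimal exponent for unknown $\theta$ is
$$\alpha_H=\frac{1+\sqrt{4H-3}}{2}.$$
Our algorithm, *Survey-and-Audit Exploration* (SAE), runs in polynomial time per episode. With $S$ states and returns in $[0,1]$, its expected regret over any number of episodes is $\mathcal O(\sqrt H\,S^{1-1/\alpha_H}\theta^{-\alpha_H})$, plus a term nearly linear in $1/\theta$. A lower bound matches the leading term up to a universal constant. We also determine every pair $(\alpha,\beta)$ with $\beta<1$ for which regret of order $\theta^{-\alpha}K^\beta$ over $K$ episodes is attainable.

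## 1 Introduction

In safety-critical control, one possible bad outcome can make a policy unacceptable. Worst-path reinforcement learning (Du et al., 2023) formalizes this requirement: the value of a policy is its minimum return over all trajectories of positive probability. This criterion is the limit of iterated conditional value at risk (CVaR) as the risk level tends to zero. It depends only on which transitions are possible, while their probabilities determine how long they take to discover.

Du et al. (2023) propose MaxWP, which plans as if the transitions observed so far were the only possible ones. Its regret is bounded independently of the number of episodes. The bound sums, over state–action pairs, the time needed to observe a transition under the *least* favorable policy that can produce it. Their lower bound contains a single term of this sum, and they list closing the gaps between their bounds as an open direction.

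The dependence on the least favorable policy is costly, because a learner could test a state using the *most* favorable policy instead. The two probabilities can differ by a factor exponential in the horizon. However, such tests incur regret, and no finite number of them proves that a transition is impossible. A learner with bounded regret must therefore stop testing without knowing whether it has tested enough. We ask two questions:

> *(i) Can a learner with bounded regret benefit from favorable policies without knowing how rare the transitions are?*
>
> *(ii) What is the optimal regret of worst-path reinforcement learning?*

We answer both in terms of the *visibility* $\theta$: the probability of the hardest transition under the policy best suited to observing it. Our algorithm tests each state of its chosen policy a number of times that grows as a fractional power of that state's rarity under the policy. We make the following contributions.

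- **Known visibility and the limits of optimism.** In Section 3, we show that the minimax regret for known $\theta$ is $SA/\theta$, up to logarithmic and horizon factors, where $A$ is the number of actions. The lower bound shows that the sum in the MaxWP bound cannot be replaced by its largest term. We also show that MaxWP can incur regret $\Omega(\theta^{-H})$.
- **Efficient exploration with unknown visibility.** In Sections 4 and 5.1, we give an algorithm whose leading regret term is $\mathcal O(\sqrt H\,S^{1-1/\alpha_H}\theta^{-\alpha_H})$. This reduces the exponent from $H$ to about $\sqrt H$.
- **Matching lower bound.** In Section 5.2, we prove that the exponent is optimal and that the coefficient is optimal up to a universal constant.
- **The full trade-off.** Theorems 2 and 4 give the optimal exponent of $1/\theta$ when regret is allowed to grow as $K^\beta$.

### 1.1 Related Work

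**Worst-path and iterated CVaR learning.** The closest work is Du et al. (2023), from which we take the model and the idea of planning on observed transitions. Chen et al. (2024) study iterated CVaR with function approximation, with bounds that diverge as the risk level tends to zero. With a generative model, Deng et al. (2025) show that worst-path learning needs about $SA/p_{\min}$ samples, where $p_{\min}$ is the smallest positive transition probability. A generative model removes the cost of reaching a state, which drives our results.

**Safe reinforcement learning.** Castellano et al. (2023) learn which actions are safe with probability one. Xiong et al. (2023) and Zuo et al. (2026) bound step-wise constraint violations by charging them to newly observed transitions. We use this charging argument in Proposition 2. Their violation measures count violations along the realized trajectories, whereas worst-path regret also charges for outcomes that could have occurred.

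**Reward-free exploration.** Learning one policy to reach each state is standard, as is measuring difficulty by the best reaching probability (Du et al., 2019; Jin et al., 2020). Our survey routine is of this type, with an added test that makes its estimates multiplicatively accurate.

**The price of adaptation.** Good performance on easy instances can force poor performance on hard ones. This is known in estimation (Brown and Low, 1996) and in bandits (Lattimore, 2015; Locatelli and Carpentier, 2018; Hadiji, 2019). Our lower bounds follow their method of comparing an easy instance with harder perturbations of it.

## 2 Problem Formulation

**Episodic MDP.** An MDP $M$ has $S$ states, partitioned into nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, where $H\ge2$. There are $A$ actions. Taking action $a$ at $s\in\mathcal S_h$ leads to $s'\in\mathcal S_{h+1}$ with unknown probability $P(s'\mid s,a)$. A path $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$ has return
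$$r(\tau)=\sum_{h=1}^H r(s_h,a_h)+r(s_{H+1})\in[0,1],$$
and the rewards are known. A policy maps nonterminal states to actions.

Every finite-horizon MDP with a fixed initial state takes this form after indexing states by step and rescaling rewards. Layered MDPs are also time-homogeneous, so our lower bounds apply to that model.

**Transition graph.** An *edge* is a triple $e=(s,a,s')$ such that some policy can reach $s$ and $P(e):=P(s'\mid s,a)>0$. We call $s$ its *tail* and write $\mathcal E$ for the set of edges. For $G\subseteq\mathcal E$, define:

- $\mu_G^\pi(s)$, the probability that $\pi$ reaches $s$ using only edges of $G$;
- $w_G(s):=\max_\pi\mu_G^\pi(s)$;
- $V_G^\pi$, the minimum return over paths that follow $\pi$ and use only edges of $G$.

We omit the subscript when $G=\mathcal E$. Thus $V^\pi$ is the worst-path value of $\pi$, and $V^\star:=\max_\pi V^\pi$.

**Performance metric.** In episode $k$, the learner chooses a policy $\pi^k$, possibly at random, and observes one path. Its expected regret is
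$$\mathcal R_M(K):=\mathbb E_M\sum_{k=1}^K\bigl(V^\star-V^{\pi^k}\bigr).$$
Each summand lies in $[0,1]$. The symbols $\mathcal O$, $\Omega$ and $\Theta$ hide only universal constants.

Our lower bounds hold even if the learner knows $K$. They use the size condition
$$A\ge3,\qquad S\ge6H. \tag{1}$$
For the sharp dependence on $S$, we also require
$$S\le4(A-2)(A-1)^{H-2}. \tag{2}$$
Given (1), condition (2) holds whenever $H\ge\log_2S$.

## 3 Visibility and the Limits of Optimism

### 3.1 Two Measures of Rarity

The *visibility* of an edge $e=(s,a,s')$ is the largest probability with which a policy traverses it. The visibility of the MDP is the smallest such value:
$$\rho(e):=w(s)P(e),\qquad \theta=\theta(M):=\min_{e\in\mathcal E}\rho(e).$$

For comparison, let $\kappa(s,a)$ be the smallest positive probability with which any policy traverses any one edge out of $(s,a)$. Let $\kappa$ be its minimum over reachable pairs. In our normalization, MaxWP has regret $\mathcal O(\sum_{s,a}\kappa(s,a)^{-1}\log(SA/\delta))$ with probability $1-\delta$ (Du et al., 2023). Since $P(e)\ge\theta$ for every edge,
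$$\theta^H\le\kappa\le\theta.$$

### 3.2 Known Visibility and Optimistic Learners

A learner that knows the visibility can find all edges first and then stop exploring.

**Proposition 1 (Known visibility).** *Let $\theta_0\in(0,1/2]$. Given $\theta_0$, some learner satisfies*
$$\sup_K\mathcal R_M(K)=\mathcal O\bigl(SAH^3\theta_0^{-1}\log(SA/\theta_0)\bigr)$$
*on every $M$ with $\theta(M)\ge\theta_0$. Under (1) and (2), every learner has $\sup_K\mathcal R_M(K)=\Omega(SA/\theta_0)$ on some $M$ with $\theta=\kappa=\theta_0$.*

On these hard instances, the lower bound matches the whole sum $\sum_{s,a}\kappa(s,a)^{-1}$. That sum can nevertheless be far from optimal when $\kappa\ll\theta$.

Call a policy *refuted* if one of its paths consists of previously observed edges and has return below $V^\star$. MaxWP never plays a refuted policy. Indeed, its value estimate is at least $V^\star$ and at most the return of every observed path of its greedy policy.

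**Proposition 2 (Limits of optimism).** *Assume (1), and consider a learner that never plays a refuted policy. For every $\theta\in(0,1/(12S^2A)]$, there is an MDP of visibility $\theta$ on which $\sup_K\mathcal R_M(K)=\Omega(\theta^{-H})$.*

Any improvement on the exponent $H$ therefore requires playing refuted policies. The two propositions are proved in Appendices B.5 and C.4.

## 4 Survey-and-Audit Exploration

SAE works in phases. Each phase surveys the MDP, selects the best policy on the observed graph, and audits that policy for missing edges while playing it.

**Surveying the graph.** Algorithm 1 builds an edge set $G$ and estimates $\widehat P$, one layer at a time and from fresh samples. Let $\widehat\mu^\pi(s)$ be the reaching probability under $\widehat P$. It depends only on the layers before $s$.

---

**Algorithm 1: Survey$(n,m)$**

1. Set $G=\varnothing$ and mark only $s_1$ as *known*.
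2. For $h=1,\dots,H$ and each known $s\in\mathcal S_h$, compute $\sigma_s\in\arg\max_\pi\widehat\mu^\pi(s)$. Then, for each action $a$:
   - Let $\sigma_{s,a}$ be $\sigma_s$ with its action at $s$ replaced by $a$. Play it for a *batch* of $n$ episodes.
   - Let $N(s,a)$ and $N(s,a,s')$ count visits to $s$ and traversals of $(s,a,s')$ in this batch.
   - If $N(s,a)=0$, or if $0<N(s,a,s')<m$ for some $s'$, stop and **fail**.
   - For each $s'$ with $N(s,a,s')>0$, add $(s,a,s')$ to $G$ and mark $s'$ as known. Set $\widehat P(\cdot\mid s,a)=N(s,a,\cdot)/N(s,a)$.
3. **Pass**, returning $G$, $\widehat P$ and the policies $\sigma_{s,a}$.

---

A survey can pass while missing some edges. The next lemma, proved in Appendix A, shows that its reaching policies are still nearly optimal.

**Lemma 1 (Survey guarantees).** *Let $\iota\ge1$ and $m\ge800H^2\iota$. There is an event of probability at least $1-2S^2A\exp(-\iota)$, on which we call the survey* accurate*, such that the following hold on this event.*

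*(a) If $n\ge4m/\theta$, the survey passes with $G=\mathcal E$.*

*If the survey passes and $m\ge16S\iota$, then also:*

*(b) $\mu_G^\pi(s)/\sqrt2\le\widehat\mu^\pi(s)\le\sqrt2\,\mu_G^\pi(s)$ for every policy $\pi$ and known state $s$.*

*(c) $\mu^{\sigma_s}(s)\ge w(s)/3$ for every known nonterminal state $s$.*

*(d) $\rho(e')\le\rho(e)/2$ whenever $e\in G$ and $e'\in\mathcal E\setminus G$ has a known tail.*

**Auditing the chosen policy.** An undetected edge causes the most regret at a state that the chosen policy rarely visits. SAE therefore audits rare states more often. It also remembers the edge that ends a phase, and accepts later surveys only if they find that edge again.

---

**Algorithm 2: Survey-and-Audit Exploration (SAE)**

**Input:** $\alpha>0$, $\beta\in[0,1)$ and $\lambda\ge0$. Set $\gamma=\alpha/(H-1)$ and $F=\varnothing$.

For phases $j=1,2,\dots$:

1. Set $n_j=2^j$, $\iota_j=\log(2S^2An_j^{H+1})$ and $m_j=\lceil800(S+H^2)\iota_j\rceil$.
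2. Run Survey$(n_j,m_j)$. If it fails or $F\not\subseteq G$, start the next phase.
3. Compute $\widehat\pi\in\arg\max_\pi V_G^\pi$. Let $U$ be the set of nonterminal states with $\widehat\mu^{\widehat\pi}(s)>0$.
4. For rounds $t=1,2,\dots$:
   - *Audit.* For each $s\in U$, play $\sigma_{s,\widehat\pi(s)}$ until the number of audits of $s$ in this phase equals
   $$N_s(t):=\min\Bigl\{t,\ \bigl\lceil\lambda t^\beta\,\widehat\mu^{\widehat\pi}(s)^{-\gamma}\bigr\rceil\Bigr\}.$$
   - *Exploit.* Play $\widehat\pi$ once.
5. As soon as an episode in Step 4 traverses an edge $(s,\widehat\pi(s),s')\notin G$ with $s\in U$, add one such edge to $F$ and start the next phase.

---

Both maximizations are solved by backward dynamic programming, so each episode takes polynomially many arithmetic operations. SAE uses neither $\theta$ nor $K$.

## 5 Learning Guarantees

For $\beta\in[0,1)$, let $\alpha_H(\beta)$ be the unique positive root of
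$$\alpha^2+(\beta H-1)\alpha=(1-\beta)(H-1). \tag{3}$$
Write $\alpha_H:=\alpha_H(0)=(1+\sqrt{4H-3})/2$.

### 5.1 Regret Upper Bounds

**Theorem 1 (Bounded regret).** *Run SAE with $\alpha=\alpha_H$, $\beta=0$ and $\lambda=2\alpha_HS^{-1/\alpha_H}$. On every MDP,*
$$\sup_K\mathcal R_M(K)=\mathcal O\Bigl(\sqrt H\,S^{1-1/\alpha_H}\,\theta^{-\alpha_H}+\Xi\Bigr),\qquad \Xi:=\frac{(S+H^2)SAH}{\theta}\log\frac{SA}{\theta}.$$
*If $H\ge3$, the same algorithm also satisfies $\sup_K\mathcal R_M(K)=\mathcal O(\sqrt H\,S\kappa^{-1}\log(2/\theta)+\Xi)$.*

The exponent is the golden ratio for $H=2$. It equals $3$ for $H=7$ and $10$ for $H=91$, where Proposition 2 gives exponents $7$ and $91$ for MaxWP. The leading term does not depend on $A$. For $H\ge3$, the second bound shows that SAE also retains a nearly linear dependence on $1/\kappa$. We have not optimized the polynomial factor in $\Xi$.

The exponent balances two costs. Suppose that the known edges have visibility $1/y$, so that about $y^\alpha$ audits are affordable. These audits may miss an edge of visibility $y^{-\alpha}$. The chosen policy may reach its tail with probability only $y^{-(H-1)}$, and then needs $y^{\alpha+H-1}$ episodes to find it. The regret allowed on this second instance is $y^{\alpha^2}$, which gives $\alpha^2=\alpha+H-1$.

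If regret may grow with $K$, audits can continue indefinitely and the exponent decreases.

**Theorem 2 (Growing regret).** *Let $\beta\in(0,1)$, and run SAE with $\alpha=\alpha_H(\beta)$ and $\lambda=1$. There is a constant $C=C(S,A,H,\beta)$ such that $\mathcal R_M(K)\le C\,\theta(M)^{-\alpha_H(\beta)}K^\beta$ for all $M$ and $K$.*

Both theorems are proved in Appendix B.

**Remark.** Additivity of the return is used only to compute $\widehat\pi$ efficiently. The upper bounds hold for any known function $r(\tau)\in[0,1]$. For example, let $r(\tau)$ indicate that $\tau$ is safe, and suppose some policy is safe with probability one. Regret then counts the episodes whose policy has any chance of being unsafe.

### 5.2 Regret Lower Bounds

By Proposition 1, a learner can be tuned to any single visibility. A lower bound for adaptation must therefore compare at least two.

**Theorem 3 (Optimality of bounded regret).** *Assume (1), and fix any learner.*

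*(a) For every $q\in(0,1/2]$, there is an MDP with $\theta(M)\in\{q,q^{\alpha_H}\}$ and $\sup_K\mathcal R_M(K)=\Omega(\theta(M)^{-\alpha_H})$.*

*(b) Assume also (2). If $\sup_K\mathcal R_M(K)\le C\,\theta(M)^{-\alpha_H}$ for all $M$ of sufficiently small visibility, then $C=\Omega(\sqrt H\,S^{1-1/\alpha_H})$.*

Since $\Xi=o(\theta^{-\alpha_H})$ as $\theta\to0$, Theorems 1 and 3 give, under (1) and (2),
$$\inf_{\text{learners}}\ \limsup_{\theta\to0}\ \theta^{\alpha_H}\sup_{M:\,\theta(M)=\theta}\ \sup_K\ \mathcal R_M(K)=\Theta\bigl(\sqrt H\,S^{1-1/\alpha_H}\bigr).$$

**Theorem 4 (Optimality of the trade-off).** *Assume (1), and let $\beta\in[0,1)$ and $\alpha\ge0$. If some learner and some finite $C$ satisfy $\mathcal R_M(K)\le C\,\theta(M)^{-\alpha}K^\beta$ for all $M$ and $K$, then $\alpha\ge\alpha_H(\beta)$.*

In particular, regret of order $K^\beta/\theta$ is attainable exactly when $\beta\ge(H-1)/(2H-1)$. The proofs are in Appendix C.

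## Appendix A. Preliminaries

### A.1 Confidence Events

Condition on the history before the batch for $(s,a)$, and set $u_s:=\mu^{\sigma_s}(s)$. The count $N(s,a)$ is binomial with mean $nu_s$. For each edge $e$ out of $(s,a)$, the count $N(e)$ is binomial with mean $nu_sP(e)$.

Call such an edge *light* if $nu_sP(e)\le4\iota$. The set of light edges is fixed before the batch, so their total count is also binomial. The next layer has at most $S-2$ states, so we have described at most $S$ counts.

The survey is *accurate* if, in every batch that is run, each of these counts $Z$ and its mean $\bar Z$ satisfy
$$|Z-\bar Z|\le\sqrt{2\bar Z\iota}+\iota. \tag{A.1}$$
By Bernstein's inequality and a union bound over at most $SA$ batches, this event has probability at least $1-2S^2A\exp(-\iota)$.

Set $\eta=1/(10H)$. Since $m\ge800H^2\iota$, the right-hand side of (A.1) is at most
$$\eta\bar Z/2+2\iota/\eta\le\eta\bar Z/2+\eta m/4.$$
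It is also at most $\bar Z/2+2\iota$. An accurate survey therefore satisfies
$$\bar Z\ge\tfrac m2\ \Rightarrow\ |Z-\bar Z|\le\eta\bar Z,\qquad \bar Z<\tfrac m2\ \Rightarrow\ Z<m,\qquad Z=0\ \Rightarrow\ \bar Z\le4\iota. \tag{A.2}$$

### A.2 Proof of Lemma 1

Assume that the survey is accurate.

*Part (b).* Suppose the survey has completed the layers before $h$ without failing. For each recorded edge, the numerator and denominator of $\widehat P(e)$ are both at least $m$. By (A.2), each is within relative error $\eta$ of its mean. Hence
$$\frac{1-\eta}{1+\eta}\le\frac{\widehat P(e)}{P(e)}\le\frac{1+\eta}{1-\eta}.$$
Moreover, $((1+\eta)/(1-\eta))^H\le\exp(2\eta H/(1-\eta))<\sqrt2$. Multiplying along paths and summing proves (b) for layer $h$. Since $\sigma_s$ maximizes the estimated reaching probability, it follows that
$$u_s\ge\mu_G^{\sigma_s}(s)\ge w_G(s)/2. \tag{A.3}$$
This argument did not use $m\ge16S\iota$.

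*Part (a).* Suppose inductively that no batch has failed and that $G$ contains all edges with tails before layer $h$. Every reachable $s\in\mathcal S_h$ is then known, and $w_G(s)=w(s)$. By (A.3), each edge out of $s$ has mean count at least $n\theta/2\ge2m$. By (A.2), its count is at least $m$. Thus no batch in layer $h$ fails, and all its edges are recorded.

*Part (c).* In a batch that does not fail, a light edge has count below $m$ by (A.2), and hence count zero. Conversely, every edge with count zero is light. Applying the last implication of (A.2) to the total count of light edges gives
$$u_s\sum_{s':\,(s,a,s')\notin G}P(s'\mid s,a)\le\frac{4\iota}{n}. \tag{A.4}$$
On any path, the first edge outside $G$ has a known tail. By (A.3) and (A.4), a policy $\pi$ therefore uses an edge outside $G$ with probability at most
$$\sum_{s\text{ known, nonterminal}}\mu_G^\pi(s)\sum_{s':\,(s,\pi(s),s')\notin G}P(s'\mid s,\pi(s))\le\frac{8S\iota}{n}.$$
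For a known nonterminal state $s$, we have $N(s,a)\ge m$, so $u_s\ge m/(2n)\ge8S\iota/n$. Consequently,
$$w(s)\le w_G(s)+8S\iota/n\le3u_s.$$

*Part (d).* An edge $e\in G$ has mean count at least $m/2$, so $\rho(e)\ge m/(2n)$. If $e'\notin G$ has a known tail, part (c) and (A.4) give $\rho(e')\le12\iota/n\le m/(4n)$. ∎

## Appendix B. Regret Analysis

In Appendices B.1–B.4, we take $\alpha=\alpha_H(\beta)$. Evaluating both sides of (3) at $1-\beta$ and at $\alpha_H$ shows that
$$1-\beta<\alpha\le\alpha_H\le H,\qquad \gamma\le\frac{\alpha_H}{H-1}=\frac1{\alpha_H-1}<2. \tag{B.1}$$
We consider the infinite run of SAE and bound the regret of its first $K$ episodes.

### B.1 Regret Decomposition

A phase is *active* if it reaches Step 3. An active phase is *regular* if its survey is accurate, and *irregular* otherwise. Given the history at the start of phase $j$, its survey is inaccurate with probability at most $\delta_j:=n_j^{-(H+1)}$.

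The *boundary* of an active phase $j$ is
$$\partial_j:=\{(s,\widehat\pi(s),s')\in\mathcal E\setminus G_j:\ s\in U\},$$
where $G_j$, $\widehat\pi$ and $U$ belong to that phase. The phase ends exactly when a boundary edge is observed in Step 4.

**Lemma B.1.** *If $\partial_j=\varnothing$, then $\widehat\pi$ is optimal and $\mu^{\widehat\pi}=\mu^{\widehat\pi}_{G_j}$.*

*Proof.* Every action at a known nonterminal state has an edge in $G_j$, and that edge leads to a known state. Thus every policy has a path in $G_j$, and $V^\pi_{G_j}\ge V^\pi$. If the boundary is empty, induction over the layers shows that every path of $\widehat\pi$ stays in $G_j$. This proves the second claim and gives $V^{\widehat\pi}=V^{\widehat\pi}_{G_j}=\max_\pi V^\pi_{G_j}\ge V^\star$. ∎

Regret is therefore at most the expected number of episodes of three kinds:

- *Setup episodes:* survey episodes, and the first audit of each state in each phase.
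- *Further audits:* all other audits. Within the first $K$ episodes, a phase makes at most $\lambda K^\beta\widehat\mu^{\widehat\pi}(s)^{-\gamma}$ further audits of $s$.
- *Uncertain exploits:* exploit episodes in phases with a nonempty boundary.

### B.2 Setup Episodes and Irregular Phases

**Lemma B.2.** *The expected number of setup episodes is $\mathcal O(\Xi)$.*

*Proof.* Phase $j$ has at most $2SAn_j$ setup episodes. Let $j_0$ be the smallest index such that $n_j\ge4m_j/\theta$ for all $j\ge j_0$. Since $m_j=\mathcal O((S+H^2)(\log(SA)+Hj))$ and $H\le S$, we have $SAn_{j_0}=\mathcal O(\Xi)$.

By Lemma 1(a), an accurate survey in a phase $j\ge j_0$ returns $\mathcal E$. That phase is active and never ends. Hence phase $j+1$ starts with probability at most $\delta_j$ for every $j\ge j_0$. The expected count is at most
$$2SA\Bigl(2n_{j_0}+\sum_{j\ge j_0}\delta_jn_{j+1}\Bigr)=\mathcal O(\Xi).\qquad∎$$

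Inaccurate surveys need separate treatment, because $\delta_j$ does not decrease with $\theta$. We use the fact that a very rare edge is very unlikely to be observed $m_j$ times.

**Lemma B.3.** *Within the first $K$ episodes, irregular phases contain in expectation at most $S\lambda K^\beta$ further audits and at most $1/\theta$ uncertain exploits.*

*Proof.* Every edge of $G_j$ has $\widehat P(e)\ge1/n_j$, so $\widehat\mu^{\widehat\pi}(s)\ge n_j^{-(H-1)}$ on $U$. Thus phase $j$ has at most $S\lambda K^\beta n_j^\alpha$ further audits. The first claim follows from $\sum_j\delta_jn_j^\alpha\le1$.

For the second, let $p_j:=\min_{e\in G_j}P(e)$. If the boundary is nonempty, each exploit observes a boundary edge with probability at least $\theta p_j^{H-1}$. Given the survey, the expected number of uncertain exploits is therefore at most $\theta^{-1}p_j^{-(H-1)}$.

An edge belongs to the graph of a passing survey only if it is traversed at least $m_j$ times in its batch. If $P(e)<1/n_j$, this has probability at most
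$$\binom{n_j}{m_j}P(e)^{m_j}\le\frac{(n_jP(e))^{H-1}}{m_j!}.$$
Splitting according to whether $p_j\ge1/n_j$, we obtain
$$\mathbb E\bigl[\mathbf 1\{j\text{ is irregular}\}\,p_j^{-(H-1)}\bigr]\le\delta_jn_j^{H-1}+\frac{S^2A\,n_j^{H-1}}{m_j!}\le2n_j^{-2}.$$
The last step uses $m_j!\ge\exp(m_j)\ge\exp(\iota_j)$. Summing over $j$ proves the claim. ∎

### B.3 Regular Phases

For a regular phase $j$, define
$$y_j:=\max_{e\in G_j}\frac1{\rho(e)},\qquad x_j:=\min_{e\in\partial_j}\frac1{\rho(e)},$$
where $x_j$ is defined only if $\partial_j\ne\varnothing$. Both lie in $[1,1/\theta]$.

**Lemma B.4.** *On every run, there are at most $1+\log_2(1/\theta)$ regular phases. Each of $\sum_jy_j^\alpha$ and $\sum_jx_j^\alpha$ is at most $\theta^{-\alpha}/(1-2^{-\alpha})$.*

*Proof.* Lemma 1(d) gives $x_j\ge2y_j$. Suppose $j'>j$ is also regular. The boundary edge that ended phase $j$ was added to $F$, so it belongs to $G_{j'}$. Therefore $y_{j'}\ge x_j$. Both sequences thus at least double from one regular phase to the next, and the claims follow. ∎

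Every edge of $G_j$ has probability at least $1/y_j$. By Lemma 1(b), $\widehat\mu^{\widehat\pi}(s)\ge y_j^{-(H-1)}/\sqrt2$ on $U$. Since $\gamma<2$, the number of further audits of a regular phase within the first $K$ episodes is at most
$$2S\lambda K^\beta y_j^\alpha. \tag{B.2}$$

**Lemma B.5.** *Condition on the history through the survey of a regular phase with nonempty boundary, and write $x=x_j$. There is $z\ge1$ such that, for every $t\ge1$, the $t$-th exploit of the phase occurs with probability at most*
$$\exp\Bigl(-\frac{\min\{t,\lambda t^\beta z^\gamma\}}{3x}\Bigr)\Bigl(1-\frac1{2zx}\Bigr)^{t-1}. \tag{B.3}$$

*Proof.* Choose $e\in\partial_j$ with $\rho(e)=1/x$. Let $s$ be its tail, and set $z=1/\widehat\mu^{\widehat\pi}(s)$. By Lemma 1(c), each audit of $s$ traverses $e$ with probability at least $1/(3x)$. By Lemma 1(b) and $P(e)\ge1/x$, each exploit does so with probability at least $1/(2zx)$.

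Given the survey, the schedule of policies is fixed until the phase ends. The $t$-th exploit occurs only if $N_s(t)$ audits of $s$ and $t-1$ exploits all miss $e$. Multiplying these probabilities gives (B.3). ∎

### B.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Here $\beta=0$ and $\gamma=1/(\alpha-1)$. Summing (B.3) over $t$ bounds the conditional expected number of uncertain exploits in a regular phase by
$$3x+2xz\exp\bigl(-\lambda z^\gamma/(3x)\bigr).$$
Set $v=z^\gamma$, so that $z=v^{\alpha-1}$. The function $v^{\alpha-1}\exp(-\lambda v/(3x))$ is maximized at $v=3x(\alpha-1)/\lambda$. With $\lambda=2\alpha S^{-1/\alpha}$, its maximum is
$$\Bigl(\frac{3x(\alpha-1)}{\lambda\exp(1)}\Bigr)^{\alpha-1}\le\bigl(xS^{1/\alpha}\bigr)^{\alpha-1}.$$
The conditional expectation is therefore at most $5S^{1-1/\alpha}x_j^\alpha$.

By (B.2), the phase has at most $4\alpha S^{1-1/\alpha}y_j^\alpha$ further audits. Lemma B.4 and the tower property now bound the contribution of all regular phases, apart from setup episodes, by
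$$(8\alpha+10)\,S^{1-1/\alpha}\theta^{-\alpha}.$$
Adding Lemmas B.2 and B.3 and using $\alpha=\mathcal O(\sqrt H)$ proves the first bound.

Now let $H\ge3$, so that $\gamma\le1$, and consider a regular phase.

- If its boundary is nonempty, each exploit ends the phase with probability at least $\kappa$. Each round has at most $S$ episodes, so Step 4 takes at most $S/\kappa$ episodes in expectation.
- If its boundary is empty, Lemmas B.1 and 1(b) give $\widehat\mu^{\widehat\pi}(s)\ge\kappa/\sqrt2$ on $U$. The phase then has at most $2S\lambda/\kappa$ further audits and no uncertain exploits.

In both cases the cost is $\mathcal O(\sqrt H\,S/\kappa)$. Lemmas B.2–B.4 give the second bound. ∎

**Proof of Theorem 2.** In this proof, the constants $C_i$ depend only on $S,A,H,\beta$. Set
$$\nu:=\frac{\beta+\gamma}{1+\gamma}\in(0,1).$$
Equation (3) is equivalent to $(1-\beta)/\nu=\alpha$. For all $t,z\ge1$,
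$$\min\{t,t^\beta z^\gamma\}+t/z\ge t^\nu.$$
Indeed, if $z\le t^{1-\nu}$, the second term suffices. Otherwise $t^\beta z^\gamma\ge t^{\beta+\gamma(1-\nu)}=t^\nu$.

It follows that (B.3) is at most $\exp(1/2-t^\nu/(3x))$, whose sum over $t$ is at most $C_1x^{1/\nu}$. The conditional expected number of uncertain exploits of a regular phase within the first $K$ episodes is thus at most
$$\min\{K,C_1x_j^{1/\nu}\}\le K^\beta\bigl(C_1x_j^{1/\nu}\bigr)^{1-\beta}=C_2K^\beta x_j^\alpha.$$
Together with (B.2) and Lemma B.4, this bounds the contribution of regular phases, apart from setup episodes, by $C_3K^\beta\theta^{-\alpha}$.

Further audits in irregular phases contribute at most $SK^\beta$. By Lemmas B.2 and B.3, all remaining episodes contribute at most
$$\min\{K,\ C_4\theta^{-1}\log(2/\theta)\}\le K^\beta\bigl(C_4\theta^{-1}\log(2/\theta)\bigr)^{1-\beta}\le C_5K^\beta\theta^{-\alpha},$$
where the last step uses $\alpha>1-\beta$. ∎

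### B.5 Proof of the Upper Bound in Proposition 1

Run SAE with $\lambda=0$, so that it makes no audits. In every phase, use the same parameters
$$\iota=\log(4S^2A\theta_0^{-H}),\qquad m=\lceil800H^2\iota\rceil,\qquad n=\lceil4m/\theta_0\rceil.$$
Each survey is inaccurate with probability at most $\theta_0^H/2$.

An accurate survey returns $\mathcal E$ by Lemma 1(a), after which there is no regret. After an inaccurate survey, the phase has at most $1/\kappa\le\theta_0^{-H}$ uncertain exploits in expectation. Each phase therefore has conditional expected regret at most $SAn+1/2$. The expected number of phases is at most two, which proves the bound. ∎

## Appendix C. Lower Bounds

### C.1 Common Construction

Assume (1). Let $L=1$, or, if (2) holds, allow also $L=\lfloor S/4\rfloor$. In both cases $L\le(A-2)(A-1)^{H-2}$. Fix $0<p\le q\le1/(2L)$.

The construction has a main route that is optimal but reaches $L$ leaves only rarely. Side routes reach any chosen leaf with certainty, at a loss in reward.

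**States.** Subscripts denote layers. We use:

- chain states $c_1=s_1,c_2,\dots,c_{H-1}$;
- sink states $o_2,\dots,o_{H+1}$, with the convention $c_H:=o_H$;
- a bad terminal state $b$;
- $t_h:=\lceil L/(A-1)^{H-h}\rceil$ tree states in each layer $h=2,\dots,H$.

The $L$ tree states of layer $H$ are the *leaves*. There are at most $2L+3H\le S$ states, and we add unreachable states to obtain exactly $S$.

**Transitions of $M_0$.** A *chain move* from $c_h$, for $h\le H-2$, leads to $c_{h+1}$ with probability $q$ and otherwise to $o_{h+1}$. A chain move from $c_{H-1}$ leads to each leaf with probability $q$ and otherwise to $o_H$.

- At $s_1$, action $1$ makes a chain move and action $2$ leads to $c_2$. Actions $3,\dots,A$ lead deterministically to tree states of layer $2$ and cover all of them, which is possible since $t_2\le A-2$.
- At $c_2,\dots,c_{H-1}$, every action makes a chain move.
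- At a tree state of layer $h<H$, action $1$ leads to $c_{h+1}$. The other actions lead deterministically to tree states of layer $h+1$. These moves jointly cover all such states, which is possible since $t_{h+1}\le(A-1)t_h$.
- Each nonterminal sink leads to the next sink, and each leaf leads to $o_{H+1}$.

**Alternatives.** For $i\in\{1,\dots,L\}$, the MDP $M_i$ differs from $M_0$ only at leaf $i$. There, every action leads to $b$ with probability $p$ and otherwise to $o_{H+1}$.

**Rewards.** Set $r(s_1,1)=1/3$ and $r(o_{H+1})=2/3$. All other rewards are zero.

**Instance properties.** Every chain state and tree state has $w(s)=1$, and every nonterminal sink has $w(s)\ge1/2$. Hence
$$\theta(M_0)=q,\qquad \theta(M_i)=p.$$

Call a policy *main* if it takes action $1$ at $s_1$, and *side* otherwise. In $M_0$, main policies have value $1$ and side policies have value $2/3$. In $M_i$, main policies have value $1/3$, while a side policy that goes deterministically to $o_H$ has value $2/3$. A main policy visits each leaf with probability $q^{H-1}$.

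### C.2 A Regret Trade-off

**Lemma C.1.** *Fix a learner and $K$, and let $R_0:=\mathcal R_{M_0}(K)$. If $R_0\le K/12$, then for some $i\in\{1,\dots,L\}$,*
$$\mathcal R_{M_i}(K)\ge\frac K{12}\exp\Bigl(-4pKq^{H-1}-\frac{12pR_0}{L}\Bigr).$$

*Proof.* Write $\mathbb E_0$ for expectation under $M_0$. Let $T$ count side episodes and let $Z_i$ count visits to leaf $i$. Then $\mathbb E_0T=3R_0$. Each side episode visits at most one leaf, so some $i$ satisfies
$$\mathbb E_0Z_i\le Kq^{H-1}+3R_0/L.$$

Consider any history that is possible under $M_0$, including the learner's choices. Its probability under $M_i$ equals its probability under $M_0$ times $(1-p)^{Z_i}$. Each main episode costs $1/3$ in $M_i$, so
$$\mathcal R_{M_i}(K)\ge\tfrac13\,\mathbb E_0\bigl[(K-T)(1-p)^{Z_i}\bigr].$$

By Markov's inequality, the event $B=\{T\le K/2\}$ has probability at least $1/2$ under $M_0$. Thus $\mathbb E_0[Z_i\mid B]\le2\mathbb E_0Z_i$. Jensen's inequality conditional on $B$ gives
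$$\mathcal R_{M_i}(K)\ge\frac K{12}(1-p)^{2\mathbb E_0Z_i}.$$
Finally, $1-p\ge\exp(-2p)$ for $p\le1/2$. ∎

In all applications below, we choose $K=\lceil1/(pq^{H-1})\rceil$. Then $pKq^{H-1}\le2$, and the conclusion becomes
$$\mathcal R_{M_i}(K)\ge c_0K\exp(-12pR_0/L),\qquad c_0:=\exp(-8)/12. \tag{C.1}$$

### C.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Write $\alpha=\alpha_H$, so that $\alpha^2=\alpha+H-1$.

*Part (a).* Take $L=1$ and $p=q^\alpha$. Then $K\ge q^{-\alpha^2}=p^{-\alpha}$. If $R_0>q^{-\alpha}/12$, the instance $M_0$ proves the claim. Otherwise $R_0\le K/12$, and (C.1) gives $\mathcal R_{M_1}(K)\ge c_0\exp(-1)\,p^{-\alpha}$.

*Part (b).* Take $L=\lfloor S/4\rfloor$ and $p=\xi q^\alpha$, where $\xi:=(\alpha-1)L/(12C)$. For all sufficiently small $q$, we have $p\le q$, the assumed bound applies to all the instances, and $R_0\le Cq^{-\alpha}\le K/12$. Equation (C.1) gives
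$$C\xi^{-\alpha}q^{-\alpha^2}\ \ge\ \mathcal R_{M_i}(K)\ \ge\ c_0\,\xi^{-1}q^{-\alpha^2}\exp(-(\alpha-1)).$$
Substituting the value of $\xi$ yields
$$C^\alpha\ge c_0\Bigl(\frac{(\alpha-1)L}{12\exp(1)}\Bigr)^{\alpha-1}.$$
Thus $C=\Omega\bigl(((\alpha-1)L)^{1-1/\alpha}\bigr)$. The claim follows because $(\alpha-1)^{1/\alpha}\le2$, $\alpha-1\ge\sqrt H/3$ and $L\ge S/8$. ∎

**Proof of Theorem 4.** Suppose that $\alpha<\alpha_H(\beta)$. Increasing $\alpha$ only weakens the assumed bound, so by (B.1) we may assume $\alpha\ge1-\beta$.

Take $L=1$, $q=1/y$ and $p=1/x$, where $y$ is large and
$$x^{1-\beta}=y^{\alpha+\beta(H-1)}.$$
Then $x\ge y$ and $xy^{H-1}\le K\le2xy^{H-1}$. The assumed bound on $M_0$ gives $R_0\le Cy^\alpha K^\beta\le2Cx$, which is at most $K/12$ for large $y$.

By (C.1) and the assumed bound on $M_1$,
$$c_0\exp(-24C)\,K^{1-\beta}\le Cx^\alpha.$$
Also $K^{1-\beta}\ge y^{\alpha+H-1}$. Letting $y\to\infty$ and comparing exponents gives
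$$(1-\beta)(\alpha+H-1)\le\alpha\bigl(\alpha+\beta(H-1)\bigr).$$
By (3), this means $\alpha\ge\alpha_H(\beta)$, a contradiction. ∎

### C.4 Proofs of the Lower Bounds in Section 3

**Proof of Proposition 2.** Take $L=1$ and $p=q=\theta$, so that $K=\lceil\theta^{-H}\rceil$. In $M_0$, every side episode has return $2/3<V^\star$. Its policy was not refuted, so its path contains an edge that had not been observed before.

There are therefore at most $S^2A$ side episodes. Hence $R_0\le S^2A\le K/12$ and $12pR_0\le1$. Equation (C.1) gives $\mathcal R_{M_1}(K)\ge c_0\exp(-1)\,\theta^{-H}$. ∎

**Proof of the lower bound in Proposition 1.** Take $L=\lfloor S/4\rfloor$. Redirect every action at $s_1$ or at a non-leaf tree state that does not lead deterministically to a tree state, so that it does. Give reward $1$ at $o_{H+1}$ and zero elsewhere. Every policy now selects one of $D:=LA\ge9$ leaf–action pairs.

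In the instance $M'_i$, pair $i$ always leads to $o_{H+1}$. Every other pair leads to $b$ with probability $\theta_0$ and otherwise to $o_{H+1}$. Then $\theta=\kappa=\theta_0$, and every episode that does not select pair $i$ costs $1$.

Let $K=\lfloor D/(4\theta_0)\rfloor$. Consider a reference instance in which all $D$ pairs lead to $b$ with probability $\theta_0$. Couple its run with the run on $M'_i$, so that the two agree until pair $i$ first leads to $b$ in the reference run.

The reference run visits $b$ an expected $K\theta_0\le D/4$ times. For uniformly random $i$, the two runs therefore differ with probability at most $1/4$. The reference run selects pair $i$ an expected $K/D$ times.

Averaged over $i$, the expected number of selections of pair $i$ in $M'_i$ is thus at most $K/D+K/4\le K/2$. Some $i$ consequently satisfies $\mathcal R_{M'_i}(K)\ge K/2=\Omega(SA/\theta_0)$. ∎
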